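# Mini-Batch FedOSAA on Quadratics: A Divergent Example and an Asymptotically Sharp Lower Bound for Affine Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

FedOSAA applies one Anderson acceleration step after $L$ variance-reduced local steps. With full batches, this solves a local quadratic of condition number $\kappa$ at the Krylov rate $e^{-2L/\sqrt\kappa}$. We study what remains when each local step draws a fresh batch of $B$ out of $N$ samples. For every $\kappa>1$, $L\ge2$, $B<N$ and $K\ge2$ clients, we construct a quadratic problem on which the full-batch method converges and the mini-batch method diverges almost surely, from almost every starting point.

We then bound every method that forms affine combinations of the local iterates, including regularized variants and server momentum. Let $\mathcal B=KBN/(N-B)$, and take a constant local learning rate of the order of the inverse smoothness. In sufficiently high dimension, over $R$ rounds with $N\ge45(KLR)^2$, the worst-case convergence exponent per round is $O(\sqrt{L\log(L\mathcal B)/\kappa})$ whenever $\log\mathcal B\le L$. This holds even for identical clients, so the Krylov rate requires $\mathcal B$ exponential in $L$. For quadratics with a common client Hessian, a method with fixed weights attains the bound, including its leading constant, when $\log L\ll\log\mathcal B\ll L\le\kappa$.

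## 1 Introduction

Suppose that $K$ clients, each holding $N$ samples, work with a server to solve

$$
\min_{w\in\mathbb R^d} f(w)=\frac1K\sum_{k=1}^K f_k(w),\qquad f_k=\frac1N\sum_{i=1}^N f_{k,i}. \tag{1}
$$

Each sample loss is $\mu$-strongly convex and $\beta$-smooth, and $\kappa=\beta/\mu$. We write $w^*$ for the minimizer and $f^*$ for the minimum.

In a round of FedSVRG [3], each client takes $L$ local steps corrected by the global gradient. Feng, Laiu and Strohmer [1] add one step of Anderson acceleration (AA) before averaging and call the result FedOSAA. On a quadratic, this reduces the corrected local gradient to at most

$$
2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^L\le 2e^{-2L/\sqrt\kappa} \tag{2}
$$

times its initial size [1, Section 3.2]. The local steps alone give an exponent of order at most $L/\kappa$.

The analysis in [1] assumes full batches, but the algorithm is stated for mini-batches and performs well in experiments with batches as small as five. Its authors expect that noise may slow convergence, and they suggest regularization, damping, filtering, line search and reuse of history as improvements. Variance reduction makes the noise shrink with the error, so one might hope that a moderate batch size and one of these devices would preserve (2). We show that this fails in the worst case.

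The results are as follows.

- **Divergence.** For any $\kappa>1$, $L\ge2$, $K\ge2$ and $B<N$, mini-batch FedOSAA can diverge almost surely on a quadratic (Theorem 1).
- **A lower bound.** For large data sets and dimensions, and $\eta\beta$ bounded below, no affine combination of the local iterates recovers the exponent $L/\sqrt\kappa$ unless the effective batch size is exponential in $L$. Here $\eta$ is the local learning rate. The combination may use all clients and all past rounds (Theorem 2).
- **Sharpness.** For quadratics with a common client Hessian, the lower bound is attained with its leading constant in an explicit asymptotic regime (Theorem 3 and Corollary 4).
- **The cause.** On the same class, reusing one batch throughout a round makes a batch size polynomial in $\kappa$ sufficient (Proposition 5).

## 2 Mini-Batch FedOSAA: Related Work and Algorithms

This section recalls the local steps and the AA step, and then defines the class of methods that the lower bound covers.

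### 2.1 Variance-Reduced Local Steps

In round $t$, the server broadcasts $w^t$ and the exact gradient $\nabla f(w^t)$. Client $k$ starts at $w^t_{k,0}=w^t$ and computes, for $0\le\ell\le L$,

$$
r^t_{k,\ell}=\nabla f_k(w^t_{k,\ell};\zeta^t_{k,\ell})-\nabla f_k(w^t;\zeta^t_{k,\ell})+\nabla f(w^t),\qquad
w^t_{k,\ell+1}=w^t_{k,\ell}-\eta\, r^t_{k,\ell}. \tag{3}
$$

Here $f_k(\cdot;\zeta)$ is the average loss over the batch $\zeta$. The batches are independent, uniformly random subsets of size $B$. As in [1], a round uses $L+1$ corrected gradients, the first of which is exact. Define

$$
\sigma^2=\frac1B-\frac1N,\qquad \mathcal B=\frac K{\sigma^2}.
$$

We call $\mathcal B$ the *effective batch size*.

### 2.2 Anderson Acceleration

Let $S$ and $Y$ have columns $w^t_{k,\ell+1}-w^t_{k,\ell}$ and $r^t_{k,\ell+1}-r^t_{k,\ell}$, respectively, for $0\le\ell<L$. FedOSAA sets

$$
w^t_k=w^t-\big[\eta I+(S-\eta Y)Y^\dagger\big]\nabla f(w^t),\qquad w^{t+1}=\frac1K\sum_k w^t_k. \tag{4}
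$$

With full batches on a quadratic, the client update equals GMRES followed by a gradient step [2, 4]. This gives (2).

Earlier work on noisy extrapolation concerns upper bounds. Toth et al. [5] analyze AA with inaccurate evaluations. The closest work is that of Scieur, d'Aspremont and Bach [6, 7]. They bound one regularized extrapolation by a regularized Chebyshev problem, and recover the accelerated rate as the relative noise tends to zero. Barré, Taylor and d'Aspremont [8] give explicit estimates for a constrained version of that problem. These results do not show that mini-batch noise forces a loss, particularly when later rounds supply exact gradients that could cancel earlier noise. The distributed lower bounds in [11–13] concern other oracle models.

Deterministic AA is known to cycle on a strongly convex function [9], and to diverge on arbitrarily well-conditioned ones [10]. Those examples are nonquadratic and use windowed AA. Ours is quadratic, and its failure comes from sampling.

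### 2.3 Extrapolation Methods

An **extrapolation method** runs (3) and chooses $w^{t+1}$ in the affine hull of

$$
\{w^s_{k,\ell}:\ s\le t,\ 1\le k\le K,\ 0\le\ell\le L+1\}.
$$

The coefficients are unrestricted. They may depend on the problem and on all batches, including future ones.

This class contains (4), because each $\eta r^t_{k,\ell}$ is a difference of local iterates. It also contains regularized, damped and filtered AA, line search, reuse of history, and server momentum. It excludes changes to (3) itself, such as momentum inside the local loop.

Our upper bound uses the following member of the class, a damped form of Chebyshev semi-iteration [16]. Take $P(z)=\sum_{\ell\le L-2}p_\ell z^\ell$ with $P(1)=\cosh\gamma$. Put $c_t=\cosh(\gamma t)$ and $\bar w^t_\ell=\frac1K\sum_k w^t_{k,\ell}$, and iterate

$$
c_1w^1=\sum_\ell p_\ell\bar w^0_{\ell+2},\qquad
c_{t+1}w^{t+1}=2c_t\sum_\ell p_\ell\bar w^t_{\ell+2}-c_{t-1}\bar w^{t-1}_2. \tag{5}
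$$

These combinations are affine because $c_{t+1}=2c_1c_t-c_{t-1}$.

## 3 Theoretical Analysis

All results use the following setting.

**Assumption 1.** Each $f_{k,i}$ is quadratic, with Hessian between $\mu I$ and $\beta I$, where $0<\mu<\beta$. Also $0<\eta\le1/\beta$, $L\ge2$ and $1\le B<N$.

A problem is *homogeneous* if all $f_k$ have the same Hessian. We write $E_t=f(w^t)-f^*$. Logarithms are natural.

### 3.1 Convergence Analysis

**Theorem 1 (Divergence).** *Fix any parameters allowed by Assumption 1, any $K\ge2$ and any $\Lambda>1$. There is a problem in dimension $L$, with $w^*=0$, such that the following hold for every $w^0$ with no zero coordinate.*

*(a) Full-batch FedOSAA satisfies $w^{t+1}=-m_0w^t$ for a constant $0<m_0<1/\Lambda$.*

*(b) With batch size $B$, every matrix $Y$ in (4) is invertible, and $\liminf_t\|w^t\|^{1/t}\ge\Lambda$ almost surely.*

Thus the AA least-squares residual is zero in every round of a divergent run. The example is finely tuned, and the condition number of $S$, which [1] assumes bounded, is unbounded along its mini-batch runs. The next result applies however the AA step is stabilized.

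**Theorem 2 (Lower bound).** *Fix parameters allowed by Assumption 1, with $\kappa\ge3$. Let $R\ge1$ be an integer with $N\ge45(KLR)^2$, and put*

$$
\nu_+=\frac1\pi\log\frac{10^7L\mathcal B}{(\eta\beta)^6},\qquad \bar L=L+2+\frac{4\nu_+}{\eta\beta}.
$$

*There is a problem in which all clients hold the same samples, and a starting point, such that with probability at least $0.9$ every extrapolation method satisfies*

$$
E_R\ge\tfrac12\exp\Big(-2CR\sqrt{\nu_+\eta\mu\bar L}\Big)E_0 .
$$

*Here $C\le3$, and $C\to2$ as $\kappa\to\infty$ and $\nu_+/(\eta\beta L)\to0$. The dimension of the problem is exponential in $N$.*

**Theorem 3 (Upper bound).** *For every $\delta\in(0,1)$ there is $C_\delta$ with the following property. Under Assumption 1, suppose that $L\le\kappa$ and*

$$
C_\delta\le\nu\le\min\Big\{\frac L{C_\delta},\ \frac1\pi\log\frac{\mathcal B}{4L^3}\Big\}.
$$

*Then there is a polynomial $P$, depending only on $\delta,\nu,L$ and $\eta\mu$, such that on every homogeneous problem method (5) satisfies*

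$$
\mathbb E E_t\le8\exp\Big(-2(2-\delta)\,t\sqrt{\nu\eta\mu L}\Big)E_0\qquad\text{for all }t.
$$

Let $R^*(\varepsilon)$ be the least $R$ for which some extrapolation method guarantees $\mathbb E E_R\le\varepsilon E_0$ on all homogeneous problems with the given parameters, in every dimension and from every start.

**Corollary 4 (Round complexity).** *Let the parameters vary under Assumption 1 so that $\eta\beta$ is bounded below, $L\le\kappa$, $\log L=o(\log\mathcal B)$, $\log\mathcal B=o(L)$ and $\varepsilon\to0$. Put*

$$
R_0=\frac{\sqrt\pi}{4}\,\frac{\log(1/\varepsilon)}{\sqrt{\eta\mu L\log\mathcal B}}.
$$

*If $R_0\to\infty$ and $N\ge45(KLR_0)^2$, then $R^*(\varepsilon)=(1+o(1))R_0$.*

All proofs are in Appendix A.

### 3.2 The Effective Batch Size

In this discussion, $\eta\beta$ is bounded below and $N$ is as large as Theorem 2 requires. For large $L\le\kappa$ and $L^4\le\mathcal B\le e^L$, Theorems 2 and 3 show that the best exponent per round has order

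$$
\sqrt{L\log\mathcal B/\kappa}.
$$

Hence $L$ noisy local steps are worth about $\sqrt{L\log\mathcal B}$ Krylov steps. Up to the logarithm, this is the order familiar from outer acceleration of an unaccelerated solver [19].

The loss occurs even when each batch omits only one sample. Indeed, $\mathcal B<KN^2$ for every $B<N$. With $N=45(KLR)^2$, this gives $\nu_+=O(\log(KLR))$ for every batch size short of the full one.

Resampling within a round causes the loss. The use of a consistent batch to estimate curvature is standard in stochastic quasi-Newton and Newton–CG methods [17, 18], and it works here too.

**Proposition 5 (One batch per round).** *Under Assumption 1, consider a homogeneous problem. If each client draws one batch per round and uses it in all steps of (3), then FedOSAA satisfies*

$$
\mathbb E\|w^{t+1}-w^*\|^2\le\kappa^2\big(B^{-1/2}+2e^{-2L/\sqrt\kappa}\big)^2\,\mathbb E\|w^t-w^*\|^2 .
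$$

For example, fix $K$ and take $B=\lceil16\kappa^2\rceil$, $L=\lceil\sqrt\kappa\log(8\kappa)\rceil$ and $N$ large. With one batch per round, FedOSAA halves the root mean square error in every round. With fresh batches, every extrapolation method needs $\Omega(\kappa^{1/4}/\log\kappa)$ rounds in the worst case to reduce the expected gap by a factor of ten.

## 4 Conclusion

The full-batch guarantees of FedOSAA do not extend to freshly sampled mini-batches, even on quadratics. The AA step can diverge almost surely, and Theorem 2 limits every affine replacement for it. These are worst-case results and do not conflict with the experiments in [1]. We have not determined the sharp constant when $\mathcal B$ is polynomial in $L$, or whether Theorem 2 holds in polynomial dimension.

## References

1. X. Feng, M. P. Laiu, T. Strohmer. FedOSAA: Improving federated learning with one-step Anderson acceleration. arXiv:2503.10961.
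2. X. Feng, M. P. Laiu, T. Strohmer. Convergence analysis of the alternating Anderson–Picard method for nonlinear fixed-point problems. arXiv:2407.10472.
3. J. Konečný, H. B. McMahan, D. Ramage, P. Richtárik. Federated optimization: Distributed machine learning for on-device intelligence. arXiv:1610.02527.
4. H. F. Walker, P. Ni. Anderson acceleration for fixed-point iterations. *SIAM J. Numer. Anal.* 49, 2011.
5. A. Toth et al. Local improvement results for Anderson acceleration with inaccurate function evaluations. *SIAM J. Sci. Comput.* 39, 2017.
6. D. Scieur, A. d'Aspremont, F. Bach. Regularized nonlinear acceleration. arXiv:1606.04133.
7. D. Scieur, A. d'Aspremont, F. Bach. Nonlinear acceleration of stochastic algorithms. arXiv:1706.07270.
8. M. Barré, A. Taylor, A. d'Aspremont. Convergence of constrained Anderson acceleration. arXiv:2010.15482.
9. V. V. Mai, M. Johansson. Anderson acceleration of proximal gradient methods. arXiv:1910.08590.
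10. T. Quartz, J. Liu, H. De Sterck. On the global convergence of Anderson acceleration. arXiv:2612.02735.
11. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
12. B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.
13. K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354.
14. P. Borwein, T. Erdélyi, G. Kós. Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.* 79, 1999.
15. A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity* 8, 1992.
16. G. H. Golub, R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numer. Math.* 3, 1961.
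17. N. Schraudolph, J. Yu, S. Günter. A stochastic quasi-Newton method for online convex optimization. *AISTATS*, 2007.
18. R. Byrd, G. Chin, W. Neveitt, J. Nocedal. On the use of stochastic Hessian information in optimization methods for machine learning. *SIAM J. Optim.* 21, 2011.
19. H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

## Appendix A. Proofs of Section 3

We first collect notation and two basic facts.

- For a polynomial $P=\sum p_\ell z^\ell$, write $\|P\|_1=\sum|p_\ell|$ and $\|P\|_{\mathbb D}=\max_{|z|\le1}|P(z)|$. For a sequence $v$, write $P[v]=\sum p_\ell v_\ell$. The Chebyshev polynomials of the first and second kinds are $T_j$ and $U_j$.
- Put $A=\nabla^2f$, $Z=I-\eta A$ and $e^t=w^t-w^*$. The *energy* of an error $e$ is $e^\top Ae$, so $e^t$ has energy $2E_t$. If $A_\zeta$ is the Hessian of the batch in step $\ell$, the local errors satisfy
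$$
e_{\ell+1}=Ze_\ell+\eta(A_\zeta-A)(e^t-e_\ell),\qquad e_0=e^t. \tag{6}
$$
- On a homogeneous problem, $\mathbb EA_\zeta=A$. The variance formula for sampling without replacement gives
$$
\mathbb E\|(A_\zeta-A)u\|^2=\frac{\sigma^2}{N-1}\sum_i\|(A_{k,i}-A)u\|^2\le\tfrac12\sigma^2\beta^2\|u\|^2 . \tag{7}
$$
For the inequality, centering at $\frac\beta2I$ instead of $A$ can only increase the sum.

### A.1 Proof of Theorem 1

**The problem.** Write $w=(x,y_1,\dots,y_{L-1})$, and let every sample loss have minimizer $0$. Choose distinct $a,b_2,\dots,b_{L-1}$ in $(\mu,\beta)$. Put $b_1=a+\epsilon\theta$, where $\epsilon>0$ will be small and $\theta\ne B/N$ will stay bounded.

All samples of client 1 have Hessian $\operatorname{diag}(a,b_1,\dots,b_{L-1})$, except one, in which $a$ is replaced by $a+\epsilon B$. Let $A_1$ be their mean. Every sample of every other client has Hessian $cA_1$. Choose $c>1$ close enough to $1$ that Assumption 1 holds for small $\epsilon$, and that

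$$
m_0:=\frac{(K-1)(c-1)^2}{K^2c}<\frac1\Lambda .
$$

The square matrix $Y$ is invertible exactly when a unique polynomial $P$ of degree at most $L$ satisfies $P(1)=1$ and $P[r]=0$. In that case (4) returns $\sum_\ell p_\ell w^t_{k,\ell}$.

Suppose $w^t$ has no zero coordinate, and put $g=Aw^t$. Consider a client whose batches all have the same Hessian $A_k$, equal to $A_1$ or $cA_1$. Its diagonal entries are distinct. The condition $P[r]=0$ says that $P$ vanishes at the $L$ eigenvalues of $I-\eta A_k$. So $Y$ is invertible and the client returns $w^t-A_k^{-1}g$. Averaging these outputs proves (a).

**The noisy client.** Put $\lambda=1-\eta a$, $\lambda_j=1-\eta b_j$, and

$$
Q(z)=\prod_{j=1}^{L-1}\frac{z-\lambda_j}{1-\lambda_j},\qquad H(z)=(1-z)\prod_{j=2}^{L-1}\frac{z-\lambda_j}{1-\lambda_j}.
$$

For client 1, the $y$-coordinates force $P=Q\cdot(1+\vartheta(1-z))$ for some scalar $\vartheta$. Their outputs are the same as with full batches.

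Let $\omega_\ell\in\{0,1\}$ indicate whether batch $\ell$ contains the exceptional sample. The $x$-coordinates of the local iterate and the corrected gradient are $x^t-g_xu_\ell$ and $g_x\rho_\ell$, where

$$
u_0=0,\qquad \rho_\ell=1-(a+\epsilon\omega_\ell)u_\ell,\qquad u_{\ell+1}=u_\ell+\eta\rho_\ell .
$$

Put $v_\ell=(\omega_\ell-\theta)u_\ell$ and $\Delta=((1-z)H)[v]$. Substitution gives $\rho_{\ell+1}-\lambda_1\rho_\ell=\epsilon(v_\ell-v_{\ell+1})$. Hence

$$
Q[\rho]=\frac{\epsilon}{\eta b_1}H[v],\qquad ((1-z)Q)[\rho]=\frac{\epsilon}{\eta b_1}\Delta .
$$

If $\Delta\ne0$, the equation $P[\rho]=0$ has the unique solution $\vartheta=-H[v]/\Delta$. Since $((1-z)Q)[u]=-\eta Q[\rho]$, we get $P[u]=Q[u]+\epsilon H[v]^2/(b_1\Delta)$.

As $\epsilon\to0$, we have $u_\ell\to(1-\lambda^\ell)/a$ and $Q[u]\to1/a$. The full-batch value of $P[u]$ has the same limit. Therefore $x^{t+1}=-m(\omega)x^t$, where

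$$
m(\omega)=m_0+O(\epsilon)+\frac{\epsilon A_{11}}{Kb_1}\,\frac{H[v]^2}{\Delta}. \tag{8}
$$

Here $A_{11}$ is the first diagonal entry of $A$. The error term is uniform over $\omega=(\omega_1,\dots,\omega_L)$ and bounded $\theta$.

**Choice of $\theta$.** First set $\epsilon=0$. Then $\Delta$ is affine in $\theta$ with slope $(1-\lambda)H(\lambda)/a\neq0$, independent of $\omega$. The polynomial $(1-z)H$ has $L$ positive roots, so its coefficients are nonzero and alternate in sign. Also $u_\ell>0$ for $\ell\ge1$. Thus $\Delta$ has a unique minimizer $\omega^*\in\{0,1\}^L$, the indicator of either the even or the odd indices. It is nonzero because $L\ge2$.

Choose $\theta_0$ so that $\Delta(\omega^*)=0$. Then $\Delta(\omega)>0$ for every other $\omega$. Since $((z-\lambda)H)[u]=0$, at $\omega^*$ we have

$$
(1-\lambda)H[v]=(1-\lambda)H[v]-\Delta=((z-\lambda)H)[\omega^*u]\ne0 .
$$

The last sum is nonzero because the coefficients of $(z-\lambda)H$ also alternate, so its nonzero terms share a sign.

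By continuity, for small $\epsilon>0$ there is $\theta_\epsilon$ near $\theta_0$ at which $\Delta(\omega^*)=0$, $H[v]\neq0$ at $\omega^*$, and all other $\Delta(\omega)$ are positive. Fix such an $\epsilon$, small enough that the error term in (8) is below $m_0/2$ in absolute value. Now let $\theta\ne B/N$ approach $\theta_\epsilon$ from the side where $\Delta(\omega^*)>0$. Then $m(\omega)\ge m_0/2$ for every $\omega$, while $m(\omega^*)\to\infty$.

The pattern $\omega^*$ has positive probability, so we can fix $\theta$ with $\mathbb E\log m(\omega)\ge\log\Lambda$. No coordinate ever vanishes, and every $Y$ is invertible. The multipliers in different rounds are independent and identically distributed, so the strong law of large numbers gives (b). ∎

### A.2 Proof of Theorem 2

The hard problem has a noise-free block, on which any extrapolation method acts as a polynomial. Its other blocks have a large error whenever that polynomial is large on the unit disk.

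We begin with a growth estimate. Its square-root order, and the use of harmonic measure for such estimates, go back to work on polynomials with restricted coefficients [14]. Put $J=[1-\eta\beta,1-\eta\mu]$.

**Lemma 6.** *Let $n,\nu>0$. Suppose that $\deg Q\le n$, $|Q|\le1$ on $J$, and $\|Q\|_{\mathbb D}\le e^{\pi\nu/2}$. Put $\tau=-n\log(1-\eta\mu)$ and $\chi=(\tau+\nu)/(n\eta\beta)$. If $\chi<1$, then*

$$
\log|Q(1)|\le\big(1+(1-\chi^2)^{-1/2}\big)\sqrt{\nu\tau}.
$$

*Proof.* Let $F(a)=Q(e^{-a/n})$. Then $|F|\le1$ on $[\tau,n\eta\beta]$. The maximum principle, inside and outside the unit disk, gives

$$
|F(a)|\le\exp\big(\pi\nu/2+\max\{0,-\operatorname{Re}a\}\big).
$$

For $\operatorname{Re}\omega>0$, use the principal square root to define

$$
a(\omega)=\frac{\tau-\nu\omega^2}{\sqrt{1+\omega^2}}=\frac{\tau+\nu}{\sqrt{1+\omega^2}}-\nu\sqrt{1+\omega^2},\qquad G(\omega)=F(a(\omega))e^{-\nu\omega}.
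$$

The identity $(\operatorname{Re}\sqrt z)^2=(|z|+\operatorname{Re}z)/2$ gives $0<\operatorname{Re}\sqrt{1+\omega^2}\le1+\operatorname{Re}\omega$. Hence $G$ is bounded.

On the imaginary axis, apart from $\pm i$, the value $a(\omega)$ is positive or purely imaginary, so $|G|\le e^{\pi\nu/2}$. On $[-ic,ic]$, where $c=\sqrt{1-\chi^2}$, it lies in $[\tau,n\eta\beta]$, so $|G|\le1$.

The logarithm of the modulus of a bounded analytic function is at most the Poisson integral of its boundary values. At $\omega_0=\sqrt{\tau/\nu}$, where $a(\omega_0)=0$, this gives

$$
\log|Q(1)|-\nu\omega_0\le\frac{\pi\nu}2\cdot\frac2\pi\arctan\frac{\omega_0}c\le\frac{\nu\omega_0}c .\qquad∎
$$

**Step 1: the noise-free block.** Apply Lemma 6 with $n=R\bar L$ and $\nu=R\nu_+$. Put $h=-\log(1-\eta\mu)/(\eta\mu)$. Since $\eta\mu\le1/3$, we have $h\le1.22$, and

$$
\chi=\frac h\kappa+\frac{\nu_+}{\eta\beta\bar L}\le0.66 .
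$$

Define $C=(1+(1-\chi^2)^{-1/2})\sqrt h$ and $\gamma_+=C\sqrt{\nu_+\eta\mu\bar L}$. This $C$ has the properties stated in the theorem.

Let $\mathcal Q$ be the set of real polynomials of degree at most $R(L+2)$ with $Q(1)=1$. Rescaling $Q\in\mathcal Q$ in Lemma 6 shows that

$$
\max_JQ^2+e^{-\pi\nu_+R}\|Q\|_{\mathbb D}^2\ge e^{-2\gamma_+R}.
$$

As in classical lower bounds for quadratics [15], we replace the maximum by a fixed spectral measure. There is a finitely supported probability measure $\rho$ on $J$ such that

$$
\int Q^2\,d\rho+e^{-\pi\nu_+R}\|Q\|_{\mathbb D}^2\ge e^{-2\gamma_+R}\qquad\text{for all }Q\in\mathcal Q. \tag{9}
$$

Indeed, the left side is convex and continuous in $Q$. It is affine in finitely many moments of $\rho$, which range over a compact convex set. Sion's minimax theorem exchanges $\inf_Q$ and $\max_\rho$, and Carathéodory's theorem gives finite support.

Let $D$ be diagonal, with one entry $(1-z)/\eta$ for each atom $z$ of $\rho$. Give that coordinate initial energy $\rho(\{z\})$.

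**Step 2: the noisy blocks.** For a subspace $V\subseteq\mathbb R^N$, let $\mathcal E(V)$ be its exterior algebra, with the standard inner product. On $\mathcal E(\mathbb R^N)$, let $\Gamma(\xi)$ be the sum of the operator $u\mapsto\xi\wedge u$ and its transpose. These are the usual Clifford matrices. They are symmetric, depend linearly on $\xi$, and have the following standard properties:

- $\|\Gamma(\xi)u\|=\|\xi\|\,\|u\|$.
- If $\xi\in V$, then $\Gamma(\xi)$ preserves $\mathcal E(V)$.
- If $\xi\perp V$, then $\Gamma(\xi)\mathcal E(V)\perp\mathcal E(V)$.

Write $\mathbf 1_\zeta$ for the indicator vector of $\zeta$, and $\mathbf 1$ for the all-ones vector. On every client, sample $i$ has minimizer $0$ and Hessian

$$
D\oplus\bigoplus_{j=0}^R\Big(a_jI+\frac\beta6\,\Gamma\big(\mathbf 1_{\{i\}}-\mathbf 1/N\big)\Big),\qquad a_j=\beta\Big(\frac12+\frac j{3R}\Big).
$$

The added blocks have spectrum in $[\beta/3,\beta]\subseteq[\mu,\beta]$. Start block $j$ at a multiple $y^0_j$ of $1\in\mathcal E(\{0\})$ with energy $\pi_j=2^{-R}\binom Rj$. The total initial energy is $2$.

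On block $j$, the mean Hessian is $a_jI$. A batch $\zeta$ adds $\frac\beta6\Gamma(\xi)$ to it, where $\xi=\mathbf 1_\zeta/B-\mathbf 1/N$ has norm $\sigma$.

**Step 3: the good event.** The batches with $\ell=0$ have no effect. List the other $m=KLR$ vectors $\xi$ in lexicographic order of $(t,k,\ell)$. Split each as $\xi=\xi^\parallel+\xi^\perp$, where $\xi^\parallel$ is its projection onto the span of its predecessors.

By permutation symmetry, $\mathbb E\xi\xi^\top$ is $\sigma^2/(N-1)$ times the projection onto $\mathbf 1^\perp$. Independence gives

$$
\mathbb E\sum\|\xi^\parallel\|^2\le\frac{m(m-1)\sigma^2}{2(N-1)}\le\frac{\sigma^2}{90}.
$$

By Markov's inequality, with probability at least $0.9$,

$$
\sum\|\xi^\parallel\|^2\le\sigma^2/9. \tag{10}
$$

We assume (10) from now on. The rest of the proof is deterministic.

**Step 4: one round.** By (6), the local errors are $M^t_{k,\ell}e^t$, for matrices determined by the batches. We have $M^t_{k,0}=I$ and $M^t_{k,1}=Z$. Put

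$$
\mathcal I=\{\emptyset\}\cup\{(k,\ell):1\le k\le K,\ 2\le\ell\le L+1\},\qquad M^t_\emptyset=I .
$$

Fix a round and a noisy block, and omit the superscript $t$. Let $V$ be the span of the vectors $\xi$ from earlier rounds. We claim that any vectors $y_i\in\mathcal E(V)$ satisfy

$$
\sum_{i\in\mathcal I}\|y_i\|\le C_1\Big\|\sum_{i\in\mathcal I}M_iy_i\Big\|,\qquad C_1=\frac{82\sqrt{L\mathcal B}}{(\eta\beta)^2}. \tag{11}
$$

With $\lambda=1-\eta a_j$, equation (6) reads

$$
M_{k,\ell+1}=\lambda M_{k,\ell}+\tfrac{\eta\beta}6\Gamma(\xi_{k,\ell})(I-M_{k,\ell}).
$$

Since $\eta\beta/6\le(1-\lambda)/3$ and $\sigma\le1$, induction gives $\|M_{k,\ell}-\lambda^\ell I\|\le(1-\lambda^\ell)/2$. Hence $\|(I-M_{k,\ell})y\|\ge\frac{\eta\beta}4\|y\|$ for $\ell\ge1$.

For $1\le\ell\le L$, define

$$
\tilde y_{k,\ell}=\sum_{p=\ell+1}^{L+1}\lambda^{p-1-\ell}y_{k,p},\qquad
u_{k,\ell}=\tfrac{\eta\beta}6(I-M_{k,\ell})\tilde y_{k,\ell},
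$$

and put $\tilde y_\emptyset=y_\emptyset+\lambda^2\sum_k\tilde y_{k,1}$. Unrolling the recursion gives

$$
v:=\sum_iM_iy_i=\tilde y_\emptyset+\sum_{k,\ell}\Gamma(\xi_{k,\ell})u_{k,\ell}.
$$

Each $u_{k,\ell}$ lies in the exterior algebra generated by the predecessors of $\xi_{k,\ell}$. Therefore $\tilde y_\emptyset$ and the vectors $\Gamma(\xi^\perp_{k,\ell})u_{k,\ell}$ are mutually orthogonal.

Put $W^2=\|\tilde y_\emptyset\|^2+\sigma^2\sum\|u_{k,\ell}\|^2$. By (10), the sum of these orthogonal vectors has norm at least $\sqrt{8/9}\,W$. By (10) and Cauchy–Schwarz, the remaining terms have total norm at most $W/3$. Thus $\|v\|\ge0.6W$.

Conversely, $y_{k,\ell+1}=\tilde y_{k,\ell}-\lambda\tilde y_{k,\ell+1}$, with $\tilde y_{k,L+1}=0$. Also $\|\tilde y_{k,\ell}\|\le24\|u_{k,\ell}\|/(\eta\beta)^2$. So

$$
\sum_i\|y_i\|\le\|\tilde y_\emptyset\|+2\sum_{k,\ell}\|\tilde y_{k,\ell}\|\le\frac{49\sqrt{KL}}{(\eta\beta)^2\sigma}\,W .
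$$

This proves (11).

**Step 5: all rounds.** The matrix $Z$ commutes with every $M^t_i$. By induction on the number of rounds, the error of any extrapolation method has the form

$$
e^R=\sum_{\mathbf i\in\mathcal I^R}q_{\mathbf i}(Z)\,M^{R-1}_{i_{R-1}}\cdots M^0_{i_0}e^0,\qquad \deg q_{\mathbf i}\le R,\qquad \sum_{\mathbf i}q_{\mathbf i}(1)=1. \tag{12}
$$

Indeed, vectors of this form make up an affine space. An old vector keeps the form when $\emptyset$ is appended to its indices. The new local errors arise from the current error through multiplication by $I$, $Z$ or some $M^t_i$.

On the noise-free block, (12) equals $Q(Z)e^0$, where

$$
Q(z)=\sum_{\mathbf i}q_{\mathbf i}(z)z^{|\mathbf i|}\in\mathcal Q
$$

and $|\mathbf i|$ is the sum of the step counts $\ell$ in $\mathbf i$.

On noisy block $j$, the matrix $Z$ is the scalar $\lambda_j=1-\eta a_j$. Let $y_j^R$ be the final error on that block, with energy $\mathsf E_j$. Apply (11) once for each round, starting with the last. This gives

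$$
\sum_{\mathbf i}|q_{\mathbf i}(\lambda_j)|\le C_1^R\frac{\|y_j^R\|}{\|y^0_j\|}=C_1^R\sqrt{\mathsf E_j/\pi_j}.
$$

The $R+1$ nodes $\lambda_j\in[0,1]$ have spacing $\eta\beta/(3R)$. On the unit disk, the $j$th Lagrange basis polynomial therefore has modulus at most

$$
\frac{(6R/(\eta\beta))^R}{j!\,(R-j)!}\le\Big(\frac{12e}{\eta\beta}\Big)^R\pi_j .
$$

Interpolating each $q_{\mathbf i}$ and applying Cauchy–Schwarz, we obtain

$$
\|Q\|_{\mathbb D}\le\Big(\frac{12eC_1}{\eta\beta}\Big)^R\sum_j\sqrt{\pi_j\mathsf E_j}\le e^{\pi\nu_+R/2}\Big(\sum_j\mathsf E_j\Big)^{1/2},
$$

since $(12e\cdot82)^2<10^7$. By (9), the total final energy $\int Q^2d\rho+\sum_j\mathsf E_j$ is at least $e^{-2\gamma_+R}$. The initial energy was $2$, which proves the theorem. ∎

### A.3 Proof of Theorem 3

**Lemma 7.** *For every $\delta\in(0,1)$ there is $C_\delta$ with the following property. If $n$ is an integer, $C_\delta\le\nu\le n/C_\delta$ and $0<q\le1/n$, then some real polynomial $P$ of degree at most $n$ satisfies*

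$$
|P|\le1\text{ on }[0,1-q],\qquad \|P\|_1\le e^{\pi\nu/2},\qquad P(1)\ge\cosh\big((2-\delta)\sqrt{\nu qn}\big).
$$

*Proof.* It suffices to construct $P$ for all late terms of any sequence with $\nu\to\infty$ and $n/\nu\to\infty$. Fix $\epsilon\in(0,1/2)$ with $2(1-\epsilon)^{3/2}>2-\delta$.

**Continuous weights.** Put $s(\zeta)=\nu\sin(\zeta/\nu)$ and

$$
\phi_\nu(u)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=1}e^{\zeta-u/s(\zeta)}s(\zeta)^{-3/2}\,d\zeta .
$$

On the strip $1\le\operatorname{Re}\zeta\le\pi\nu/2$, we have $\operatorname{Re}s>0$ and $|s|^2\ge\sin^21+(\operatorname{Im}\zeta)^2$. We may therefore move the contour to the right edge of the strip:

$$
\phi_\nu(\nu a)=\frac{e^{\pi\nu/2}}{2\pi\sqrt\nu}\int_{\mathbb R}\cos(\nu y)\,e^{-a\operatorname{sech}y}\operatorname{sech}^{3/2}y\,dy . \tag{13}
$$

On the original contour, $s(\zeta)\to\zeta$ pointwise. For each $\zeta$, the integrand converges uniformly for $u\in[0,\infty)$, because $\operatorname{Re}(1/\zeta)>0$. It also converges uniformly for $u$ in compact subsets of $\mathbb C$. Dominated convergence gives, uniformly on both kinds of sets,

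$$
\phi_\nu(u)\to\frac1{2\pi i}\int_{\operatorname{Re}\zeta=1} e^{\zeta-u/\zeta}\zeta^{-3/2}d\zeta=\sum_{j\ge0}\frac{(-u)^j}{j!\,\Gamma(j+3/2)}=\frac{\sin2\sqrt u}{\sqrt{\pi u}} .
$$

Here $\Gamma$ is Euler's function. Put $\vartheta=1-2\epsilon$ and

$$
\psi_\nu(u)=\frac{\sqrt\pi}{4\epsilon}\big(\phi_\nu(u)-\vartheta\phi_\nu(\vartheta^2u)\big).
$$

Then $\psi_\nu$ converges in the same sense to

$$
\psi(u)=\cos\big(2(1-\epsilon)\sqrt u\big)\,\frac{\sin(2\epsilon\sqrt u)}{2\epsilon\sqrt u}.
$$

By (13), $\psi_\nu(\nu a)=\int_0^1e^{-at}\,dm(t)$ for a real signed measure with total variation $\|m\|=o(e^{\pi\nu/2})$.

**Discrete weights.** Let $n'=(1-\epsilon)n$. Let $\tilde P$ be the degree-$n$ Taylor polynomial at zero of $\psi_\nu(\nu n'(1-z))$. Its coefficients are integrals of Poisson probabilities against $m$, so $\|\tilde P\|_1\le\|m\|$. For $|z|\le1+1/n$, the truncation error is at most

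$$
\|m\|\sup_{0\le t\le1}\sum_{\ell>n}e^{-n't}\frac{(n't|z|)^\ell}{\ell!}\le\|m\|(1-\epsilon)^ne^{1+\epsilon n}\le\|m\|e^{1-\epsilon^2n/2}\to0 .
$$

The first inequality follows by inserting the factor $(1-\epsilon)^{n-\ell}\ge1$ and summing over all $\ell$.

Set $P_0=\tilde P/\tilde P(1)$. The difference $P_0(1-u/(\nu n'))-\psi(u)$ tends to zero uniformly on $[0,\nu n']$ and on compact subsets of $\mathbb C$. It vanishes at $u=0$, so by Cauchy's estimate it is $o(1)|u|$ on $[-2,2]$.

For $u\ge0$, the limit satisfies

$$
|\psi(u)|\le1-c_\epsilon\min\{u,1\},\qquad \psi(-u)\ge\cosh\big(2(1-\epsilon)\sqrt u\big)+\tfrac23\epsilon^2u,
$$

for some $c_\epsilon>0$. Consequently, for all late terms,

$$
|P_0|\le1\text{ on }[0,1],\qquad 1\le\|P_0\|_1\le\tfrac1{12}e^{\pi\nu/2},
$$

$$
P_0\Big(1+\frac u{\nu n'}\Big)\ge\cosh\big(2(1-\epsilon)\sqrt u\big)\quad\text{for }0\le u\le2. \tag{14}
$$

**Composition.** Let $j=\lceil\sqrt\nu\,\rceil$. Construct $P_0$ with $(\nu/j,\lfloor n/j\rfloor)$ in place of $(\nu,n)$. These parameters satisfy the same limiting conditions. Define

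$$
P(z)=T_j\big(P_0(z/(1-q))\big).
$$

Then $\deg P\le n$ and $|P|\le1$ on $[0,1-q]$. Since $\|T_j\|_1\le3^j$ and $(1-q)^{-n}\le4$, we have $\|P\|_1\le4(3\|P_0\|_1)^j\le e^{\pi\nu/2}$.

Finally, apply (14) at

$$
u=(1-\epsilon)\frac\nu j\Big\lfloor\frac nj\Big\rfloor\frac q{1-q}\le2 .
$$

This gives $P(1)\ge\cosh(2(1-\epsilon)j\sqrt u)$. Since $j^2u\ge(1-\epsilon-o(1))\nu qn$, the lemma follows. ∎

**Analysis of method (5).** Put $\gamma=(2-\delta)\sqrt{\nu\eta\mu L}$. Apply Lemma 7 with $\delta/2$, $n=L-2$ and $q=\eta\mu\le1/L$. For large enough $C_\delta$, we obtain $P(1)\ge\cosh\gamma$. Scale $P$ down so that equality holds. Then $1\le\|P\|_1^2\le\mathcal B/(4L^3)$.

Put $X=\eta A$ and $v^t=c_te^t$. A client's displacement $u_\ell=e^t-e_\ell$ satisfies $u_{\ell+1}=(I-\eta A_\zeta)u_\ell+Xe^t$, so $\|u_\ell\|\le\ell\|Xe^t\|$. The noise terms in (6) are martingale differences, and the clients are independent given the earlier rounds. By (7), for $\ell\le L$,

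$$
c_t(\bar w^t_\ell-w^*)=Z^\ell v^t+n^t_\ell,\qquad \mathbb E\|n^t_\ell\|^2\le\frac{L^3}{6\mathcal B}\,\mathbb E\|Xv^t\|^2,
$$

where $n^t_\ell$ has mean zero given the earlier rounds.

Let $\alpha^0=\sum p_\ell n^0_{\ell+2}$, and let $\alpha^t=2\sum p_\ell n^t_{\ell+2}$ for $t\ge1$. Minkowski's inequality gives

$$
2\,\mathbb E\|\alpha^t\|^2+2\,\mathbb E\|n^t_2\|^2\le\frac{10\|P\|_1^2L^3}{6\mathcal B}\,\mathbb E\|Xv^t\|^2\le\tfrac12\mathbb E\|Xv^t\|^2. \tag{15}
$$

With $G=ZP(Z)$, method (5) becomes $v^1=ZGv^0+\alpha^0$ and

$$
v^{t+1}=2ZGv^t-Z^2v^{t-1}+\alpha^t-n_2^{t-1}.
$$

Put $W_j=Z^jU_j(G)$ and $W_{-1}=0$. The solution is

$$
v^t=Z^tT_t(G)v^0+\sum_{s<t}\big(W_{t-1-s}\alpha^s-W_{t-2-s}n^s_2\big). \tag{16}
$$

The summands are martingale differences in $s$.

On an eigenspace of $X$ with eigenvalue $x\in[\eta\mu,1]$, we have $|G|\le1-x$. Hence $|T_t(G)|\le1$ and $U_j(G)^2\le1/(1-G^2)\le1/x$. Since $\sum_j(1-x)^{2j}\le1/x$, it follows that

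$$
XW_j^2\preceq I,\qquad \sum_jX^2W_j^2\preceq I,\qquad \sum_tX^2Z^{2t}T_t(G)^2\preceq X .
$$

Let $\Sigma=\sum_{s\le t}\mathbb E\|Xv^s\|^2$ and $\Sigma_0=\|X^{1/2}v^0\|^2$. Multiply (16) by $X$, take expected squared norms, and sum over time. By (15), this gives $\Sigma\le\Sigma_0+\Sigma/2$, so $\Sigma\le2\Sigma_0$.

Multiplying (16) by $X^{1/2}$ instead gives

$$
\mathbb E\|X^{1/2}v^t\|^2\le\Sigma_0+\Sigma/2\le2\Sigma_0 .
$$

Therefore $\mathbb E E_t\le2E_0/\cosh^2(\gamma t)\le8e^{-2\gamma t}E_0$. ∎

### A.4 Proofs of Corollary 4 and Proposition 5

*Proof of Corollary 4.* Under the hypotheses, both $\nu_+$ and $\frac1\pi\log(\mathcal B/(4L^3))$ are asymptotic to $\frac1\pi\log\mathcal B$. Moreover, $\bar L\sim L$ and $C\to2$.

Fix $\delta\in(0,1)$. For $1\le R\le(1-\delta)R_0$, Theorem 2 gives

$$
\mathbb E E_R/E_0\ge0.45\,\varepsilon^{1-\delta+o(1)}>\varepsilon
$$

eventually. Theorem 3 shows that $(2/(2-\delta)+o(1))R_0$ rounds suffice. Since $\delta$ is arbitrary, the result follows. ∎

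*Proof of Proposition 5.* Let $g=Ae^t$, and write a client's output as $w^t-p$. With a fixed batch, $r^t_{k,\ell}=(I-\eta A_\zeta)^\ell g$ and $Y=A_\zeta S$. Thus (4) gives

$$
g-A_\zeta p=(I-\eta A_\zeta)(I-YY^\dagger)g .
$$

The range of $Y$ is spanned by $A_\zeta g,\dots,A_\zeta^Lg$. Comparison with the shifted Chebyshev polynomial of degree $L$ yields $\|g-A_\zeta p\|\le2e^{-2L/\sqrt\kappa}\beta\|e^t\|$. Also

$$
e^t-p=A_\zeta^{-1}\big[(A_\zeta-A)e^t+g-A_\zeta p\big].
$$

Apply $\|A_\zeta^{-1}\|\le1/\mu$, the bound (7) and Minkowski's inequality, and then average over the clients. ∎
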